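# RAMSEY OPTIMALITY FOR GENERIC COSTS IN A CLASS OF MARKOV CONTROL PROCESSES ON BOREL SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study discrete-time Markov control processes on Borel spaces with compact action sets, possibly unbounded costs, and transition laws that are setwise continuous in the action. We assume aperiodicity, and that the average cost optimality equation has a solution, subject to a weighted bound and a drift condition, after every bounded perturbation of the state cost. These hypotheses hold in the uniformly ergodic models of Hernández-Lerma and Vega-Amaya, and also in some models with unstable or multichain policies. If the optimal invariant measure is unique, we prove that every canonical policy is overtaking optimal among *all* policies, from every initial state. We then add to the cost a function of the state, taken from a separable Banach space of bounded functions that separates measures. Outside countably many Lipschitz hypersurfaces, uniqueness holds, and canonical policies are optimal even in Ramsey's strong sense from almost every initial state, relative to any σ-finite measure given in advance. Examples show that the exceptional costs, the exceptional states, aperiodicity and the drift condition cannot be dispensed with.

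*Mathematics Subject Classification*: 93E20, 90C40.

*Key words and phrases*: Markov control processes, overtaking optimality, Ramsey's criterion, generic costs, turnpike property.

## 1. Introduction

When costs are not discounted, two policies can be compared by their average cost or by the costs they accumulate up to a distant horizon. Ramsey (1928) took the second view. In the criterion named after him, *strong overtaking optimality*, a policy must cost no more than any given competitor at all sufficiently long horizons. The *overtaking optimality* of Gale (1967) and von Weizsäcker (1965) allows an error that tends to zero.

Hernández-Lerma and Vega-Amaya (1998), cited below as [HV], arranged these criteria in a hierarchy for ergodic Markov control processes (MCPs) on Borel spaces. Average optimality is at the bottom, Ramsey's criterion is at the top, and the criteria of Flynn (1980) and Dutta (1991) lie in between. They obtained a policy that is overtaking optimal among *stationary* policies. By an example of Brown (1965), the comparison with all policies needs further hypotheses [HV, Remark 4.13]. Ramsey's criterion can fail even among stationary policies [Nowak and Vega-Amaya (1999)]. Such examples are the usual reason for turning to weaker criteria [see, e.g., Jonsson (2017)].

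We show that these failures are exceptional. Take any model satisfying the hypotheses of [HV], or the weaker Assumptions 2.1–2.3 below, and add a function $g$ of the state to the cost. For all $g$ outside a set of codimension one, the hierarchy collapses (Theorem 4.2):

- canonical policies are overtaking optimal among all policies, from every state;
- they are Ramsey optimal from almost every state, relative to a prescribed measure, and so from every state if the state space is countable;
- every average optimal stationary policy is Ramsey optimal from almost every state, relative to the optimal invariant measure.

The first and third conclusions hold whenever the optimal invariant measure is unique (Theorem 3.3 and Corollary 3.4).

Earlier sufficient conditions for overtaking optimality are due to Denardo and Rothblum (1979), Fernández-Gaucherand *et al.* (1994) and Leizarowitz (1996). The closest generic result is that of Leizarowitz and Zaslavski (2007): for *finite* state spaces and compact action sets, minimizing actions are essentially unique in a residual set of models. Zaslavski (2006) treats deterministic problems. We borrow three ideas. Comparing policies through their accumulated losses goes back to Gale (1967), Brock (1970) and Mandl (1974). Generic uniqueness of minimizing measures under perturbation by a potential is due to Mañé (1996). Covering the points where a monotone operator is multivalued by Lipschitz hypersurfaces is due to Zajíček (1978).

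Two difficulties require new arguments. First, a competitor's state distribution must be controlled at *each* late time, for functions that are only measurable, without continuity in the state or a common minorization. On an infinite state space, uniqueness of the canonical policy is not enough for this (Example 4.5). Second, Ramsey's criterion is sensitive to ties at *transient* states. The average cost does not see these ties, so Mañé's convexity argument does not remove them.

Section 2 introduces the model and the hypotheses. Sections 3 and 4 state the results, and Section 4 ends with counterexamples. The proofs are in Section 5. Section 6 treats a nonlinear system with unstable policies, and Section 7 lists open problems.

REMARK 1.1. *Notation.* We write $\sigma(u):=\int u\,d\sigma$. Given a measurable $V\ge1$, let $\|u\|_V:=\sup|u|/V$, and let $L_V$ be the space of measurable $u$ with $\|u\|_V<\infty$. For a signed measure, $\|\sigma\|_V:=|\sigma|(V)$. The letter $K$ denotes finite constants that may change from line to line. Markov chain terminology follows Meyn and Tweedie (1993).

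## 2. Preliminaries

Let $(\mathbf X,\mathbf A,\{\mathbf A(x)\},Q,C)$ be a Markov control model. Here $\mathbf X$ and $\mathbf A$ are Borel spaces, each $\mathbf A(x)$ is nonempty, and $\mathbf K:=\{(x,a):a\in\mathbf A(x)\}$ is Borel. The transition law $Q$ is a stochastic kernel on $\mathbf X$ given $\mathbf K$, and the cost $C$ is measurable.

We denote by $\Pi$ the set of all randomized, history-dependent policies, and by $\mathbf F$ the set of deterministic stationary policies. Put $Qu(x,a):=\int u(y)\,Q(dy|x,a)$ and $P_f(x,\cdot):=Q(\cdot|x,f(x))$.

ASSUMPTION 2.1. There are a measurable $V\ge1$ and a constant $\kappa$ such that, for every $x$:

(a) $\mathbf A(x)$ is compact and $C(x,\cdot)$ is lower semicontinuous;

(b) $Qu(x,\cdot)$ is continuous for $u=V$ and for every bounded measurable $u$;

(c) $|C(x,\cdot)|\le\kappa V(x)$ and $QV(x,\cdot)\le\kappa V(x)$.

Condition (c) ensures that finite-horizon costs are finite. It allows exponential instability.

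For a bounded measurable $g$ on $\mathbf X$, consider the cost $C(x,a)+g(x)$ and define

$$J_n^g(\pi,x):=E_x^\pi\sum_{t=0}^{n-1}[C(x_t,a_t)+g(x_t)],\qquad T_gu(x):=\min_{a\in\mathbf A(x)}[C(x,a)+g(x)+Qu(x,a)].$$

ASSUMPTION 2.2. To every bounded measurable $g$ one can assign a number $\varrho_g$ and measurable functions $h_g,W_g$ with the following properties. The constants $K$ and $\beta\in(0,1)$ depend only on an upper bound for $\|g\|_\infty$.

(a) $|h_g|\le KV$, and the average cost optimality equation (ACOE) $\varrho_g+h_g=T_gh_g$ holds.

(b) $V/K\le W_g\le KV$, $h_g\le W_g$, and

$$QW_g(x,a)\le\beta W_g(x)+K+\Delta_g(x,a)\quad\text{on }\mathbf K,\tag{1}$$

where

$$\Delta_g(x,a):=C(x,a)+g(x)+Qh_g(x,a)-h_g(x)-\varrho_g\ge0.$$

Thus an action may be destabilizing, provided that it incurs a corresponding *loss* $\Delta_g$. We fix one such assignment.

ASSUMPTION 2.3. If $f\in\mathbf F$ and $P_f$ is $\psi$-irreducible for some $\psi\ne0$, then $P_f$ is aperiodic.

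PROPOSITION 2.4. *Under Assumption 2.1, each of the following conditions implies Assumptions 2.2 and 2.3. Here $\gamma\in(0,1)$ and $b,\delta>0$ are constants.*

(a) *(Uniform ergodicity.) $QV\le\gamma V+b$ on $\mathbf K$, and each $P_f$ has an invariant probability $\mu_f$ with $\|P_f^n(x,\cdot)-\mu_f\|_V\le b\gamma^nV(x)$ for all $x,n$.*

(b) *(One stabilizing policy.) $C\ge\delta V-b$ on $\mathbf K$, and $P_{f_0}V\le\gamma V+b$ for some $f_0\in\mathbf F$. Moreover, there are a probability $m$ and numbers $\delta_R>0$, $R\ge1$, such that $Q(\cdot|x,a)\ge\delta_Rm$ whenever $V(x)\le R$.*

(c) *(Communication.) $\mathbf X$ is finite, $Q(\{x\}|x,a)>0$ on $\mathbf K$, and each state can be reached from each other state, under some policy, in finite expected time.*

Assumptions 2.4, 2.5 and 2.8 of [HV] imply our Assumption 2.1 and condition (a), by Proposition 2.6 and Theorem 2.7 of that paper. Hypotheses related to (b) are used by Arapostathis and Borkar (2019). In case (c) the ACOE is due to Bather (1973).

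We omit $g$ from the notation when it is fixed. Let $\mathbf A^*(x):=\{a\in\mathbf A(x):\Delta(x,a)=0\}$, a nonempty compact set. Call $f\in\mathbf F$ *canonical* if $f(x)\in\mathbf A^*(x)$ for all $x$. Given $\pi$ and $x$, put

$$\ell_t:=E_x^\pi\Delta(x_t,a_t),\qquad \mathcal L(\pi,x):=\sum_{t\ge0}\ell_t\in[0,\infty].$$

Summing the definition of $\Delta$, and iterating (1), we obtain

$$J_n(\pi,x)=n\varrho+h(x)+\sum_{t<n}\ell_t-E_x^\pi h(x_n),\tag{2}$$

$$E_x^\pi W(x_n)\le\beta^nW(x)+K+\sum_{t<n}\beta^{n-1-t}\ell_t.\tag{3}$$

Since $h\le W$, it follows that

$$J_n(\pi,x)\ge n\varrho-KV(x)+(1-\beta)\sum_{t<n-1}\ell_t.\tag{4}$$

For canonical $f$, (2) and (3) give

$$|J_n(f,x)-n\varrho|\le KV(x).\tag{5}$$

Hence $\varrho$ is the optimal average cost. The constants in (3)–(5) depend only on a bound for $\|g\|_\infty$.

## 3. Overtaking optimality among all policies

In this section $g$ is fixed, and $J_n^*(x):=\inf_\Pi J_n(\pi,x)$. All comparisons are with the whole of $\Pi$.

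DEFINITION 3.1. At the initial state $x$, a policy $\pi^*$ is

(a) *strong overtaking optimal* (strong OO), or *Ramsey optimal*, if for each $\pi$ we have $J_n(\pi^*,x)\le J_n(\pi,x)$ for all sufficiently large $n$;

(b) *overtaking optimal* (OO) if $\limsup_n[J_n(\pi^*,x)-J_n(\pi,x)]\le0$ for each $\pi$;

(c) *OC-optimal* if it minimizes Flynn's opportunity cost $\limsup_n[J_n(\pi,x)-J_n^*(x)]$;

(d) *D-strong average optimal* if it minimizes Dutta's cost $\limsup_n[J_n(\pi,x)-n\varrho]$.

A policy $\pi$ is *AC-optimal* if $\limsup_nJ_n(\pi,x)/n=\varrho$ for every $x$.

DEFINITION 3.2. An *optimal invariant measure* is an invariant probability of $P_f$ for some canonical $f$. The *tie set* is

$$\mathbf Z:=\{x:Q(\cdot|x,a)\ne Q(\cdot|x,a')\text{ for some }a,a'\in\mathbf A^*(x)\}.$$

The set of states from which no tie is met is

$$\mathbf G:=\{x:P_f^t(x,\mathbf Z)=0\text{ for all }t\ge0\},\qquad f\text{ canonical}.$$

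We shall see that optimal invariant measures exist and that $\mathbf Z$ is Borel. The set $\mathbf G$ does not depend on $f$, because all canonical kernels agree outside $\mathbf Z$.

THEOREM 3.3. *Suppose that Assumptions 2.1–2.3 hold and that there is only one optimal invariant measure $\mu$. Let $f$ be canonical. Then:*

(a) *$\mu(\mathbf G)=1$, and there are $K$ and $\gamma<1$ with $\|P_f^n(x,\cdot)-\mu\|_V\le K\gamma^nV(x)$ for all $x,n$.*

(b) *If $\mathcal L(\pi,x)<\infty$, then $E_x^\pi u(x_n)\to\mu(u)$ for every $u\in L_V$.*

(c) *For every $\pi\in\Pi$ and $x\in\mathbf X$,*

$$\lim_{n\to\infty}[J_n(\pi,x)-J_n(f,x)]=\mathcal L(\pi,x).\tag{6}$$

COROLLARY 3.4. *Under the hypotheses of Theorem 3.3:*

(a) *At any state $x$, a policy $\pi$ is OO, OC-optimal or D-strong average optimal if and only if $\mathcal L(\pi,x)=0$. In particular, canonical policies have all three properties at every state.*

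(b) *At each $x\in\mathbf G$, these properties are also equivalent to strong OO.*

(c) *Every AC-optimal stationary policy is strong OO at $\mu$-almost every state.*

## 4. Generic costs

We now let $g$ vary.

DEFINITION 4.1. A *perturbation space* is a separable Banach space $\mathbf E$ of bounded measurable functions on $\mathbf X$ such that $\|g\|_\infty\le\|g\|_{\mathbf E}$ and no nonzero finite signed measure annihilates $\mathbf E$.

A *Lipschitz hypersurface* is a set $\{w+\theta(w)\varphi:w\in\mathbf E_0\}$, where $\mathbf E_0$ is a closed hyperplane of $\mathbf E$ through the origin, $\varphi\notin\mathbf E_0$, and $\theta:\mathbf E_0\to\mathbb R$ is Lipschitz. A subset of $\mathbf E$ is *thin* if countably many Lipschitz hypersurfaces cover it.

Every Borel space has a perturbation space: take the continuous functions on a metrizable compactification. On $\mathbb R^d$ one may also take the reproducing kernel Hilbert space of the Gaussian kernel, whose elements are real-analytic.

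A Lipschitz hypersurface is closed and nowhere dense, so thin sets are meager. They are also null for every nondegenerate Gaussian measure on $\mathbf E$. Indeed, the translates of a hypersurface along any direction close enough to $\varphi$ are pairwise disjoint, and such a direction can be chosen in the Cameron–Martin space.

Our main result is the following.

THEOREM 4.2. *Suppose that Assumptions 2.1–2.3 hold, and let $\mathbf E$ be a perturbation space.*

(a) *For all $g$ outside a thin set, the cost $C+g$ has a unique optimal invariant measure $\mu_g$. For these $g$, every canonical policy is OO in $\Pi$ at every state, and every AC-optimal stationary policy is strong OO in $\Pi$ at $\mu_g$-almost every state.*

(b) *Let $\nu$ be a σ-finite measure on $\mathbf X$. For all $g$ outside a thin set depending on $\nu$, every canonical policy is strong OO in $\Pi$ at $\nu$-almost every state.*

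In particular, in every model of [HV], an arbitrarily small nondegenerate Gaussian perturbation in $\mathbf E$ gives these conclusions with probability one. If $\mathbf X$ is countable, taking $\nu$ to be counting measure gives Ramsey optimality at every state.

The next three examples mark the limits of the theorem.

EXAMPLE 4.3 (*the exceptional set can contain a hypersurface*). This example is of the same kind as Brown's. Let $\mathbf X=\{0,1\}$. At state $0$, the action $a\in\{1/4,3/4\}$ costs $-a$ and leads to state $1$ with probability $a$. State $1$ costs $1$ and leads to $0$. The hypotheses of [HV] hold.

If $g(0)=g(1)$, then $J_n(\pi,0)=ng(0)-q_n$, where $q_n:=P_0^\pi(x_n=1)$. Every policy has $q_n+q_{n+1}\le1$, so $q_n\le1/2$ for infinitely many $n$ of some fixed parity. One of the two policies that alternate the actions has $q_n\to9/13$ along that parity. Hence no policy is OO at $0$.

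EXAMPLE 4.4 (*exceptional states and periodicity*). Let $\mathbf X=[-1,1]\cup\{2,3\}$. From $x\in[-1,1]$ one may move to $2$ at cost $x$, or to $3$ at no cost. States $2$ and $3$ cost $1$ and $0$, and the process switches between them with probability $q$ at each step.

Let $\|g\|_\infty<1/4$ and $d:=1+g(2)-g(3)\in(1/2,3/2)$. The $n$-stage costs of the two initial actions differ by

$$x+d\sum_{t=0}^{n-2}(1-2q)^t,$$

and every policy is a mixture of these two.

For $q=3/4$ the hypotheses of [HV] hold. At $x=-2d/3$ the difference alternates in sign, so no policy is strong OO there. Thus “almost every” cannot be replaced by “every” in Theorem 4.2(b).

For $q=1$ only Assumption 2.3 fails. At $x=-1/4$ the difference alternates between $d-1/4$ and $-1/4$. No policy is OO there, for an open set of $g$.

EXAMPLE 4.5 (*the drift condition*). The states are $0$ and the pairs $(k,i)$ with $k\ge1$ and $0\le i\le2^k$. State $0$ costs nothing. It leads to $(k,0)$ with probability $16^{-k}$, and otherwise to itself.

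At $(k,0)$ one may *return* to $0$ at no cost, or *borrow* at cost $-8^k$. After borrowing, the process runs through $(k,1),\dots,(k,2^k)$ and then goes to $0$. Each of these $2^k$ states costs $1$, and the last costs $8^k$ in addition.

With $V(0)=1$ and $V(k,i)=8^k$, Assumptions 2.1, 2.2(a) and 2.3 hold. To solve the ACOE, set $h(0)=0$ and solve backwards along each branch. The remaining equation, at $0$, is continuous and strictly monotone in $\varrho$, and has a root with $|\varrho|\le\|g\|_\infty+1$.

If $\|g\|_\infty\le1/4$, then $|\varrho|\le1/4$ and borrowing at $(k,0)$ has a loss between $2^{k-1}$ and $2^{k+1}$. So the only canonical policy $f$ always returns. Also $h\ge-1/2$, and $h(k,i)\ge8^k$ for $i\ge1$.

Let $\pi$ borrow at $(k,0)$ exactly at the times $t\le4^k$. Then

$$\mathcal L(\pi,0)\le\sum_k4^k\,16^{-k}\,2^{k+1}<\infty,\qquad P_0^\pi(x_t\ne0)\le\sum_k(2^k+1)16^{-k}<\tfrac12.$$

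Each $k$ with $2^k<n\le4^k$ therefore contributes at least $2^k8^k16^{-k}/2=1/2$ to $E_0^\pi h(x_n)$. By (2), $J_n(\pi,0)-J_n(f,0)\to-\infty$. Thus Assumption 2.2(b) cannot be omitted.

## 5. Proofs

We use the following selection theorem [Brown and Purves (1973)]. Consider a Borel subset of $\mathbf X\times\mathbf A$ with nonempty compact sections, and a Borel function on it that is lower semicontinuous in $a$. Then the minimum over $a$ is Borel in $x$ and is attained by a Borel selector. In particular, canonical policies exist.

Put $Mu(x):=\max_{a\in\mathbf A(x)}Qu(x,a)$. Say that $u_k\to u$ *boundedly* if the convergence is pointwise and $\sup_k\|u_k\|_V<\infty$.

LEMMA 5.1. *Under Assumption 2.1, $Qu(x,\cdot)$ is continuous for each $u\in L_V$. If $u_k\to u$ boundedly, then $M|u_k-u|\to0$ boundedly.*

*Proof.* The functions $\|u\|_VV\pm u$ are increasing limits of nonnegative bounded functions, so their integrals are lower semicontinuous in $a$. Since $QV(x,\cdot)$ is continuous, so is $Qu(x,\cdot)$. Now let $w_k:=\sup_{j\ge k}|u_j-u|$. The continuous functions $Qw_k(x,\cdot)$ decrease to $0$ on a compact set, hence uniformly by Dini's theorem. Boundedness follows from Assumption 2.1(c). ∎

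Consequently $T_g$ preserves bounded convergence. So do the other operators below that take a minimum or maximum over actions.

*Proof of Proposition 2.4.* Aperiodicity follows from convergence in total variation in case (a), and from the self-loops in case (c). In case (b) it follows from the one-step minorization, since $m(V\le R)>0$ for large $R$.

For Assumption 2.2 we use the vanishing discount method [cf. Dutta (1991), Schäl (1993)]. Write $c:=C+g$ and $T:=T_g$, and fix a state $z$. All constants will depend only on a bound for $\|g\|_\infty$. In case (b) we add a constant to $c$ so that $c\ge\delta V$. This changes only $\varrho$.

*Step 1.* For each $\alpha\in[1/2,1)$ we find $\varrho_\alpha$ and $u_\alpha$ such that

$$\varrho_\alpha+u_\alpha=T(\alpha u_\alpha),\qquad|\varrho_\alpha|\le K,\qquad|u_\alpha|\le KV.\tag{7}$$

In cases (a) and (c) an inequality $QV\le\gamma V+b$ holds. So $u\mapsto T(\alpha u)$ is a contraction for the weight $V+R$, with $R$ large. Its fixed point $v_\alpha$ is the discounted value, which is attained by a stationary policy. Put $u_\alpha:=v_\alpha-v_\alpha(z)$ and $\varrho_\alpha:=(1-\alpha)v_\alpha(z)$. In case (a), summing the geometric estimate gives (7). In case (c), use $v_\alpha(x)-v_\alpha(y)\le2\|c\|_\infty E\tau$, where $\tau$ is the time taken to steer $x$ to $y$.

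In case (b), the iterates of $u\mapsto T(\alpha u)$ starting from $0$ increase. By comparison with $f_0$, they are at most $KV+K/(1-\alpha)$. So they converge to a fixed point $v_\alpha\in L_V$. Put $u_\alpha:=v_\alpha-\inf v_\alpha\ge0$ and $\varrho_\alpha:=(1-\alpha)\inf v_\alpha\in[0,K]$.

At a state $x$ with $u_\alpha(x)\le1$, a minimizing action satisfies $c+\alpha Qu_\alpha\le K+1$. This bounds $V(x)$, and the minorization then gives $m(u_\alpha)\le K$.

Choose $R$ so that $P_{f_0}V\le\gamma'V+b1_B$, where $B:=\{V\le R\}$ and $\gamma'<1$. Define the nonnegative kernel $\widehat P(x,\cdot):=P_{f_0}(x,\cdot)-\delta_R1_B(x)m$, and let $V':=V+b/\delta_R$. Then

$$\widehat PV'\le\gamma'V+b/\delta_R\le\gamma''V'$$

for some $\gamma''<1$. Iterating the inequality $u_\alpha\le KV+\widehat Pu_\alpha$ proves (7).

*Step 2.* Choose $\alpha_k\uparrow1$ with $\varrho_{\alpha_k}\to\varrho$. Let $\underline u$ and $\overline u$ be the lower and upper limits of $u_{\alpha_k}$. Apply monotonicity and Lemma 5.1 to $\inf_{j\ge k}\alpha_ju_{\alpha_j}$ and to the corresponding supremum. This gives

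$$T\underline u\le\varrho+\underline u,\qquad T\overline u\ge\varrho+\overline u.$$

Hence $T^n\underline u-n\varrho$ decreases. If it is bounded below by $-KV$, its limit $h$ satisfies Assumption 2.2(a).

In cases (a) and (c),

$$T^n\underline u\ge T^n\overline u-M^n(\overline u-\underline u)\ge n\varrho-KV.$$

Assumption 2.2(b) then holds with $W$ a multiple of $V$.

In case (b), $0\le\overline u\le K_1c$ for some $K_1\ge1$. For any policy, $d_n:=J_n(\pi,x)-n\varrho$ satisfies

$$0\le d_n+E_x^\pi\overline u(x_n)\le d_n+K_1(d_{n+1}-d_n+\varrho).$$

By induction, $d_n\ge-K_1\varrho$. Since $\underline u\ge0$, we get $h\ge-K_1\varrho$. The ACOE now shows that $W:=h+(K_1+1)\varrho$ satisfies $\delta V\le W\le KV$. Finally,

$$QW=W-c+\varrho+\Delta\le W-\delta V+\varrho+\Delta,$$

which gives (1). ∎

In Lemmas 5.2–5.4, Assumptions 2.1 and 2.2 hold and $g$ is fixed. The first lemma turns solvability of the perturbed equations into a compactness property.

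LEMMA 5.2. *There is a constant $K$ with the following property. For any Borel sets $B_k\downarrow\emptyset$ there are numbers $\varepsilon_k\to0$ such that, for all $\pi,x,n,k$,*

$$E_x^\pi\sum_{t<n}1_{B_k}(x_t)\le n\varepsilon_k+KV(x)+K\sum_{t<n}\ell_t.\tag{8}$$

*Proof.* Let $(\varrho_k,h_k)$ correspond to $g_k:=g-1_{B_k}$. The left side of (8) equals $J_n^g(\pi,x)-J_n^{g_k}(\pi,x)$. By (2) for both costs, it is at most

$$n(\varrho-\varrho_k)+\sum_{t<n}\ell_t+(h-h_k)(x)+E_x^\pi(h_k-h)(x_n).$$

Since $|h_k-h|\le KV$, (3) gives (8) with $\varepsilon_k:=(\varrho-\varrho_k)^+$.

Let $f_k$ be canonical for $g_k$ and fix a state $z$. Apply (4) to $J_n^g(f_k,z)$ and (5) to $J_n^{g_k}(f_k,z)$. This yields

$$n(\varrho-\varrho_k)\le KV(z)+\sum_{t<n}M^t1_{B_k}(z).$$

For fixed $n$ the sum tends to $0$ as $k\to\infty$, by Lemma 5.1. Thus $\limsup_k\varepsilon_k\le KV(z)/n$ for every $n$. ∎

LEMMA 5.3. *Every optimal invariant measure integrates $V$. Suppose that $f\in\mathbf F$ and $x$ satisfy $n^{-1}\sum_{t<n}\ell_t\to0$. Then the setwise limit $\mu$ of $\nu_n:=n^{-1}\sum_{t<n}P_f^t(x,\cdot)$ along a free ultrafilter is an optimal invariant measure. Moreover, $\mu P_f=\mu$, and $\Delta(y,f(y))=0$ for $\mu$-almost every $y$.*

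*Proof.* If $P$ is a canonical kernel with invariant probability $\mu$, then (3) gives

$$\mu(W\wedge R)\le\mu((P^nW)\wedge R)\le\mu((\beta^nW+K)\wedge R).$$

Letting $n\to\infty$ and then $R\to\infty$ proves the first assertion.

The ultrafilter limit is a finitely additive probability. By (8), $\mu(B_k)\le\varepsilon_k$ whenever $B_k\downarrow\emptyset$, so it is countably additive. For bounded measurable $u$ we have $\nu_n(u)\to\mu(u)$ along the ultrafilter, and $|\nu_n(P_fu-u)|\le2\|u\|_\infty/n$. Hence $\mu P_f=\mu$.

Taking $u(y)=1\wedge\Delta(y,f(y))$ shows that the loss vanishes $\mu$-almost everywhere. Changing $f$ on a $\mu$-null set therefore makes it canonical, and leaves $\mu$ invariant. ∎

Estimate (8) concerns time averages. To reach single times, we use the operators

$$S_\lambda u(x):=\max_{a\in\mathbf A(x)}[Qu(x,a)-\lambda\Delta(x,a)],\qquad S_\infty u(x):=\max_{a\in\mathbf A^*(x)}Qu(x,a),$$

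where $1\le\lambda<\infty$. They are monotone, vanish at $0$, and commute with the addition of constants. By compactness and semicontinuity, $S_\lambda u\downarrow S_\infty u$ boundedly as $\lambda\to\infty$. For any policy,

$$E_x^\pi u(x_{t+1})\le E_x^\pi S_\lambda u(x_t)+\lambda\ell_t.\tag{9}$$

LEMMA 5.4. *Let $\mathcal L(\pi,x)<\infty$, and put $\Lambda(u):=\limsup_nE_x^\pi u(x_n)$ for $u\in L_V$.*

(a) *If $u_k\to0$ boundedly, then $\Lambda(|u_k|)\to0$.*

(b) *$\Lambda(u)\le\Lambda(S_\infty u)$ for every $u\in L_V$.*

*Proof.* The functional $\Lambda$ is monotone and sublinear, and $\Lambda(V)<\infty$ by (3). Since $\ell_t\to0$, (9) gives

$$\Lambda(u)\le\Lambda(S_\lambda u)\qquad(\lambda<\infty).\tag{10}$$

(a) Replacing $u_k$ by $\sup_{j\ge k}|u_j|$, we may assume $u_k\downarrow0$.

Suppose first that $u_k\le1$. Fix $\varepsilon>0$ and an integer $L\ge1$, and put

$$B_k:=\Big\{\max_{1\le j\le L}S_1^ju_k>\varepsilon\Big\}.$$

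By Lemma 5.1, $B_k\downarrow\emptyset$. For $1\le j\le L$ we have $S_1^ju_k\le\varepsilon+1_{B_k}$. Iterating (9), we get

$$E_x^\pi u_k(x_n)\le\varepsilon+P_x^\pi(x_{n-j}\in B_k)+\sum_{t\ge n-L}\ell_t.$$

Average over $j$, and apply (8) conditionally on the history at time $n-L$. Letting $n\to\infty$ gives

$$\Lambda(u_k)\le\varepsilon+\varepsilon_k+K\Lambda(V)/L.$$

Here $K$ does not depend on $\varepsilon$ or $L$. Letting $k\to\infty$, and then $\varepsilon\downarrow0$ and $L\to\infty$, proves the bounded case.

In general, rescale so that $u_k\le W$. Since $\Delta\ge0$, (1) gives $S_1(\theta W)\le\theta(\beta W+K)$ for $0\le\theta\le1$. Hence $S_1^jW\le\beta^jW+K'$, with $K'$ independent of $j$, and so

$$S_1^ju_k\le\beta^jW+\min(S_1^ju_k,K').$$

By (10) and the bounded case, $\lim_k\Lambda(u_k)\le\beta^j\Lambda(W)$. Now let $j\to\infty$.

(b) By (10), $\Lambda(u)\le\Lambda(S_\infty u)+\Lambda(S_\lambda u-S_\infty u)$. The last term tends to $0$ as $\lambda\to\infty$, by (a). ∎

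Let $\{D_j\}$ be a countable algebra generating the Borel sets of $\mathbf X$. Let $f_j^+$ and $f_j^-$ be canonical policies that respectively maximize and minimize $Q(D_j|x,\cdot)$ over $\mathbf A^*(x)$. Then

$$\mathbf Z=\bigcup_j\{x:P_{f_j^+}(x,D_j)>P_{f_j^-}(x,D_j)\}.\tag{11}$$

In particular, $\mathbf Z$ is Borel.

*Proof of Theorem 3.3.* Write $P:=P_f$.

(a) Lemma 5.3 applies to $f$ at every $x$, and by uniqueness the limit is always $\mu$. Hence $P$ is $\mu$-irreducible, and it is aperiodic by Assumption 2.3.

We use three facts about irreducible chains [Meyn and Tweedie (1993), Propositions 5.5.5 and 5.5.4, Theorem 16.0.1]:

- the state space is an increasing union of petite sets;
- a set from which a petite set is uniformly accessible is petite;
- an aperiodic chain with a geometric drift function $W\ge1$ toward a petite set is $W$-uniformly ergodic, at a geometric rate.

Let $B_k$ be the complements of an increasing sequence of petite sets covering $\mathbf X$. Given $R$, (8) yields $k$ and $n$ such that $n^{-1}\sum_{t<n}P^t(x,B_k)\le1/2$ whenever $W(x)\le R$. So each set $\{W\le R\}$ is petite. By (1), for large $R$,

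$$PW\le\tfrac12(1+\beta)W+K1_{\{W\le R\}}.$$

Since $W$ is comparable to $V$, the geometric estimate follows.

This argument applies to every canonical policy. In particular $\mu P_{f_j^+}(D_j)=\mu(D_j)=\mu P_{f_j^-}(D_j)$. By (11), $\mu(\mathbf Z)=0$, and invariance gives $\mu(\mathbf G)=1$.

(b) If $y\in\mathbf G$ and $a\in\mathbf A^*(y)$, then

$$Q(\cdot|y,a)=P(y,\cdot),\qquad P(y,\mathbf G)=1.\tag{12}$$

Thus $q_L:=S_\infty^L1_{\mathbf G^c}$ decreases in $L$. Its limit $q$ satisfies $q=S_\infty q=P_{f'}q$ for some canonical $f'$. Part (a), applied to $f'$, gives $q\equiv\mu(q)=0$.

By Lemma 5.4, $\Lambda(1_{\mathbf G^c})\le\Lambda(q_L)\to0$. Therefore

$$\Lambda(V1_{\mathbf G^c})\le R\Lambda(1_{\mathbf G^c})+\Lambda(V1_{\{V>R\}})=\Lambda(V1_{\{V>R\}}).$$

Letting $R\to\infty$ and using Lemma 5.4(a), we get $\Lambda(V1_{\mathbf G^c})=0$.

Now let $u\in L_V$. The functions $S_\infty^Lu$ and $P^Lu$ belong to $L_V$, and they agree on $\mathbf G$ by (12). Hence

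$$\Lambda(u)\le\Lambda(S_\infty^Lu)=\Lambda(P^Lu)\le\mu(u)+K\gamma^L\|u\|_V\Lambda(V).$$

Let $L\to\infty$, and apply the result to $u$ and $-u$.

(c) If $\mathcal L(\pi,x)=\infty$, use (4) and (5). Otherwise use (2): by (b), both $E_x^\pi h(x_n)$ and $E_x^fh(x_n)$ tend to $\mu(h)$. ∎

*Proof of Corollary 3.4.* Let $f$ be canonical.

(a) By (4) and (5), the opportunity cost and Dutta's cost of $f$ are finite. By (6), those of $\pi$ exceed them by exactly $\mathcal L(\pi,x)$. The assertion about OO is immediate from (6).

(b) Let $x\in\mathbf G$. If $\mathcal L(\pi,x)=0$, then by (12) and induction the law of $x_n$ under $\pi$ is $P_f^n(x,\cdot)$. So (2) gives $J_n(\pi,x)=J_n(f,x)$ for every $n$. If $\mathcal L(\pi,x)>0$, then (6) gives $J_n(\pi,x)>J_n(f,x)$ for all large $n$. Thus the strong OO policies are exactly those with zero loss.

(c) If $f'\in\mathbf F$ is AC-optimal, (4) shows that Lemma 5.3 applies to it. Hence $\mu$ is invariant for $f'$ and $\int\mathcal L(f',x)\,\mu(dx)=0$. Now use (b) and $\mu(\mathbf G)=1$. ∎

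*Proof of Theorem 4.2.* Suppose that a set $\mathbf S\subset\mathbf E$, a vector $\varphi\ne0$ and a constant $K$ satisfy

$$g,g'\in\mathbf S,\quad g'-g=s\varphi+w,\quad s\ge0\quad\Longrightarrow\quad s\le K\|w\|_\infty.\tag{13}$$

Then $\mathbf S$ is the graph of a Lipschitz function on a subset of a closed hyperplane complementary to $\varphi$. This function extends to the whole hyperplane, so $\mathbf S$ lies in a Lipschitz hypersurface. We shall cover each exceptional set by countably many sets satisfying (13).

Fix a countable dense set $\Phi\subset\mathbf E$. For every nonzero finite signed measure $\sigma$ there is $\varphi\in\Phi$ with $\sigma(\varphi)>0$.

Given $g$ and $g'$, mark the objects belonging to $g'$ with a prime. Put $v:=g'-g$ and $r:=\varrho'-\varrho$, and let $u$ be $h'-h$ plus any constant. Subtracting the definitions of the two losses gives

$$\begin{aligned}u(x)&\le v(x)-r+Qu(x,a)&&\text{if }\Delta(x,a)=0,\\ u(x)&\ge v(x)-r+Qu(x,a)&&\text{if }\Delta'(x,a)=0.\end{aligned}\tag{14}$$

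By Lemma 5.3 we may integrate these inequalities against any optimal invariant measures $\mu$ for $g$ and $\mu'$ for $g'$. We obtain

$$\mu'(v)\le r\le\mu(v).\tag{15}$$

(a) Suppose that $g$ has two distinct optimal invariant measures $\mu^-$ and $\mu^+$. Then there are $\varphi\in\Phi$ and rationals $p<q$ with $\mu^-(\varphi)<p<q<\mu^+(\varphi)$. Group these $g$ according to $(\varphi,p,q)$.

Let $g,g'$ belong to one group, with $v=s\varphi+w$ and $s\ge0$. Applying (15) to $\mu^-$ and $(\mu^+)'$ gives $s(q-p)\le2\|w\|_\infty$. This is (13). The remaining assertions follow from Corollary 3.4.

(b) We may assume $\nu\ne0$, and replace it by an equivalent probability with $\nu(V)<\infty$. Let $\mathbf N$ be the set of $g$ that have a unique optimal invariant measure $\mu_g$ but satisfy $\nu(\mathbf G)<1$. By (a) and Corollary 3.4, it suffices to show that $\mathbf N$ is thin.

*Step 1: a tie changes the total occupation.* Let $g\in\mathbf N$, choose a canonical $f$, and write $P:=P_f$. Then $\nu P^t(\mathbf Z)>0$ for some $t$. By (11), for some $j$,

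$$\sigma:=\nu P^t(P_{f_j^+}-P_{f_j^-})\ne0.$$

Let $\pi^\pm$ use $f_j^\pm$ at time $t$ and $f$ at all other times. Let $\nu_n^\pm$ be the law of $x_n$ under $\pi^\pm$, with initial law $\nu$. By Theorem 3.3(a), there is an integer $N\ge2$ such that, with $\gamma_n:=N(1-1/N)^n$,

$$\|P^n(x,\cdot)-\mu_g\|_V\le\gamma_nV(x),\qquad\|\nu_n^\pm-\mu_g\|_V\le\gamma_n\qquad\text{for all }x,n.\tag{16}$$

Define $m^\pm:=\sum_{n\ge0}(\nu_n^\pm-\mu_g)$. Then $\|m^\pm\|_V\le N^2$. The difference $m:=m^+-m^-=\sum_{i\ge0}\sigma P^i$ satisfies $m-mP=\sigma$, so it is nonzero. Choose $\varphi\in\Phi$ and rationals $p,q$ with

$$m^-(\varphi)<p<q<m^+(\varphi).\tag{17}$$

*Step 2: the measures $\mu_g$ form a separable set for $\|\cdot\|_V$.* Take a dense sequence $(a_i)$ in $\mathbf A$, and let $e_i\in\mathbf F$ select a point of $\mathbf A(x)$ nearest to $a_i$. Then $\{e_i(x)\}$ is dense in $\mathbf A(x)$. By Assumption 2.1(b), the kernel $\Gamma:=\sum_{i\ge1}2^{-i}P_{e_i}$ satisfies $Q(\cdot|x,a)\ll\Gamma(x,\cdot)$ on $\mathbf K$.

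Fix a state $z$ and put $\chi:=\sum_{n\ge1}2^{-n}\Gamma^n(z,\cdot)$. Then $P_f^n(z,\cdot)\ll\chi$ for all $f\in\mathbf F$ and $n\ge1$. By (16), each $\mu_g$ has a density with respect to $\chi$, and this density lies in the separable space $L^1(V\,d\chi)$.

We can therefore divide $\mathbf N$ into countably many groups with two properties. On each group, $(N,\varphi,p,q)$ is fixed, and

$$\|\mu_g-\mu_{g'}\|_V\le\eta.\tag{18}$$

The number $\eta\in(0,1/4]$ will be chosen below, and depends only on $(N,\varphi,p,q)$.

*Step 3: within a group, $h_g$ is Lipschitz in $g$ up to constants.* Let $g,g'$ be in one group, and normalize $u$ so that $\mu(u)=0$. By (15), $|r|\le\|v\|_\infty$. Iterate the two inequalities in (14) under $f$ and $f'$, respectively. Using (16) and (18), we get

$$|u(x)|\le2n\|v\|_\infty+(\gamma_nV(x)+\eta)\|u\|_V.$$

Choose $n_0=n_0(N)$ with $\gamma_{n_0}\le1/4$. Then

$$\|u\|_V\le4n_0\|v\|_\infty.\tag{19}$$

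*Step 4: each group satisfies (13).* Iterate the first inequality in (14) under $\pi^-$ and the second under $(\pi^+)'$, both with initial law $\nu$. This gives

$$\sum_{t<n}[(\nu_t^+)'(v)-r]+(\nu_n^+)'(u)\ \le\ \nu(u)\ \le\ \sum_{t<n}[\nu_t^-(v)-r]+\nu_n^-(u).$$

By (15) and (18), both $\mu(v)$ and $\mu'(v)$ are within $\eta\|v\|_\infty$ of $r$. By (16) and (18), each terminal term is at most $(\gamma_n+\eta)\|u\|_V$ in absolute value. Together with (19), this yields

$$(m^+)'(v)-m^-(v)\le\varepsilon\|v\|_\infty,\qquad\varepsilon:=2\sum_{t\ge n}\gamma_t+2n\eta+8n_0(\gamma_n+\eta).$$

Choose $n$ large and then $\eta$ small, so that $\varepsilon\|\varphi\|_\infty\le(q-p)/2$. These choices depend only on $(N,\varphi,p,q)$.

Now let $v=s\varphi+w$ with $s\ge0$. By (17) for $g$ and for $g'$,

$$s(q-p)-2N^2\|w\|_\infty\le\tfrac12s(q-p)+\varepsilon\|w\|_\infty.$$

This is (13). Hence $\mathbf N$ is thin. ∎

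## 6. An example

Consider the system

$$x_{t+1}=F(x_t,a_t)+\xi_t$$

on $\mathbf X=\mathbb R^d$, where the $\xi_t$ are independent standard Gaussian vectors. Let the sets $\mathbf A(x)$ be nonempty and compact, with Borel graph, and let $V(x):=1+|x|^2$. Suppose that $F$ and $C$ are measurable and continuous in $a$, and that

$$|F(x,a)|^2\le KV(x),\qquad\delta V(x)-b\le C(x,a)\le KV(x),$$

where $\delta>0$. Suppose also that some $f_0\in\mathbf F$ satisfies $|F(x,f_0(x))|^2\le\gamma|x|^2+b$, with $\gamma<1$. Neither convexity nor continuity in $x$ is required.

*Verification of Assumption 2.1.* Gaussian laws depend continuously on their means in total variation, and $QV=1+d+|F|^2$.

*Verification of Assumptions 2.2 and 2.3.* The means are bounded on $\{V\le R\}$. The transition laws there dominate a fixed positive multiple of the uniform distribution on the unit ball. Hence Proposition 2.4(b) applies.

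By Theorem 4.2, for all $g$ outside a thin set there is a stationary policy that is OO everywhere and Ramsey optimal Lebesgue-almost everywhere.

For instance, take $d=1$, $F(x,a)=2x+a$ and $|a|\le1+2|x|$. The policy $a\equiv0$ is transient, so this model does not satisfy the hypotheses of [HV].

*A case needing no perturbation.* Let $\mathbf A(x)\equiv\mathbf A$ be a compact subset of $\mathbb R^d$. Take $F(x,a)=a$ and $C(x,a)=c_0(x)+|x-a|^2$, with any bounded measurable $c_0$. The elements of $\mathbf A^*(x)$ are the minimizers of

$$a\mapsto|a|^2+Eh(a+\xi_0)-2a\cdot x.$$

The minimum is a finite concave function of $x$, and the minimizer is unique wherever this function is differentiable. So $\mathbf Z$ is Lebesgue-null.

All transition laws are absolutely continuous. Hence $\mathbf G=\mathbf X\setminus\mathbf Z$, and all canonical policies have the same invariant probabilities. There is only one, because the minorization now holds on all of $\mathbf X$. By Corollary 3.4, for *every* such $c_0$, canonical policies are OO everywhere and Ramsey optimal Lebesgue-almost everywhere.

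## 7. Concluding remarks and open problems

Under Assumptions 2.1–2.3, and for generic state costs, solving the ACOE already solves the problems of Gale, Flynn and Dutta in the class of all policies. It also solves Ramsey's problem almost everywhere. No second optimization of the bias is needed.

The closing section of [HV] expresses doubt that its ergodicity hypotheses can be relaxed. Theorem 3.3 shows that, when the optimal invariant measure is unique, exponential convergence is needed only for canonical policies, and for them it follows from Assumptions 2.1–2.3. Assumption 2.2 is nevertheless a real restriction: because it covers all bounded measurable perturbations, it implies the Doeblin-type estimate (8).

Three questions remain open.

1. Does Theorem 4.2 extend to aperiodic, weakly continuous models whose optimal invariant measures are mutually singular for different costs? Lemma 5.2 and Step 2 of the last proof are then unavailable.
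2. Can the geometric drift in (1) be replaced by a polynomial one? This would be needed for queueing networks with linear holding costs and unstable policies. Example 4.5 shows that some condition must remain.
3. Which finite-dimensional families of costs, such as those given by a few prices, meet the exceptional set in a Lebesgue-null set?
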